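# Competitive Spectrum Markets with m Channels: The Cross-Talk Threshold for Uniqueness Is Asymptotically 1/m

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xie, Armbruster and Ye [1] showed that the competitive equilibrium (CE) of a spectrum market is unique under weak interference when all users of a channel have the same noise level. We ask how weak the cross-talk must be when the noise is arbitrary. Let $m$ be the number of channels and $\varepsilon$ the largest sum of the cross-talk coefficients leaving one user on one channel. If $(m+1)\varepsilon<1$, then the CE is unique and a normalized continuous-time tâtonnement process converges to it, with no condition on noise, rank or symmetry. If $(m+2)\varepsilon\le1$, the CE can be computed exactly in polynomial time. The bound is asymptotically sharp. At $\varepsilon=(1+o(1))/m$, even with symmetric cross-talk, there can be several CEs, and deciding whether one of them meets a spending target is NP-complete. At $\varepsilon=(2+o(1))/m$, finding any CE is PPAD-complete. These negative results hold for each fixed large $m$ and use widely different noise levels.**

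***Index Terms*—Dynamic spectrum management, competitive equilibrium, cross-talk, tâtonnement, computational complexity**

## I. Introduction

In dynamic spectrum management, users divide their transmission power among shared channels and disturb one another through cross-talk. In the competitive market model of Ye [2], each user buys power from a budget, and a manager prices the channels so that the power on each meets a spectral mask. With suitable budgets, the resulting competitive equilibrium (CE) can give a higher total rate than the Nash equilibrium (NE) of the unpriced game [3].

For the NE, weak interference suffices for uniqueness, whatever the noise and the number of channels [4]. The known results for the CE need more. Xie, Armbruster and Ye [1] write the CE as a linear complementarity problem (LCP), and obtain a polynomial-time algorithm when the LCP is monotone and uniqueness when it is strictly monotone. This covers weak interference with equal noise, but unequal noise can destroy monotonicity even without cross-talk. For more than two channels, their convergence theorem for tâtonnement assumes both equal noise and diagonal-plus-rank-one cross-talk matrices.

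With no cross-talk, the model is a Fisher market with logarithmic utilities, to which the convex programming approach of Chen, Ye and Zhang [5] applies for any noise. For other markets with externalities, Datar [6] proves uniqueness and stability under a monotonicity assumption, and Chen and Teng [7] prove PPAD-hardness with four goods. None of these results says how much cross-talk a spectrum market with arbitrary noise can tolerate.

We show that the answer depends on the number $m$ of channels and is asymptotically $1/m$. There are three contributions. First, below the cross-talk level $1/(m+1)$ the CE is unique, and it is the geometric limit of the equilibria of a sequence of markets without cross-talk. Second, a tâtonnement process converges in the same range, although weak gross substitutability (WGS) can fail there. Third, slightly above the level $d/m$, the equilibria can encode the fixed points of any piecewise linear map of a $d$-dimensional cube. The cases $d=1,2$ give our negative results. The threshold is thus asymptotically exact for uniqueness. For the complexity of finding one CE, a factor of two remains.

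Section II states the model, and Sections III–V present the three results. Section VI gives examples and Section VII concludes. Proofs are in the appendix.

We write $(z)^+:=\max\{z,0\}$, and $\langle z\rangle$ for the truncation of $z$ to $[-1,1]$, applied entrywise to vectors. We set $\operatorname{sgn}0=0$ and $\|\boldsymbol x\|_{\boldsymbol p}:=\sum_{ij}p_j|x_{ij}|$. In statements about computation the data are rational, with total encoding length $L$.

## II. Problem Formulation

There are $n$ users and $m\ge2$ channels. Channel $j$ has mask $c_j>0$. User $i$ has budget $w_i>0$, noise levels $\sigma_{ij}>0$ and powers $x_{ij}\ge0$. Let $W:=\sum_iw_i$. The interference at user $i$ on channel $j$ is

$$I_{ij}(\boldsymbol x):=\sum_{k\ne i}a^j_{ik}x_{kj},\qquad a^j_{ik}\ge0,$$

and her utility is $\sum_j\log\big(1+x_{ij}/(\sigma_{ij}+I_{ij}(\boldsymbol x))\big)$. The *cross-talk level* of the market is

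$$\varepsilon:=\max_{j,k}\sum_{i\ne k}a^j_{ik}.\tag{1}$$

We assume $\varepsilon<1$ throughout. The market is *reciprocal* if $a^j_{ik}=a^j_{ki}$. In that case $\varepsilon<1$ is the weak-interference condition of [1].

An allocation $\boldsymbol x$ *water-fills* against floors $N_{ij}>0$ at prices $\boldsymbol p>0$ if, for some $\nu_i>0$,

$$x_{ij}=(\nu_i/p_j-N_{ij})^+,\qquad \sum_jp_jx_{ij}=w_i.\tag{2}$$

All users maximize their utilities exactly when (2) holds with $\boldsymbol N=\boldsymbol\sigma+\boldsymbol I(\boldsymbol x)$. Such a pair $(\boldsymbol p,\boldsymbol x)$ is a CE if $\boldsymbol x$ also *clears the market*, $\sum_ix_{ij}=c_j$ for all $j$. A CE exists [2], and its prices lie in $\mathcal P:=\{\boldsymbol p>0:\boldsymbol c^\top\boldsymbol p=W\}$.

In terms of the spending $r_{ij}:=p_jx_{ij}$, the CEs are the solutions of the LCP of [1]:

$$\begin{gathered}r_{ij}\ge0,\quad s_{ij}:=r_{ij}+I_{ij}(\boldsymbol r)+\sigma_{ij}p_j-\nu_i\ge0,\quad r_{ij}s_{ij}=0,\\ \sum_jr_{ij}=w_i,\qquad\sum_ir_{ij}=c_jp_j.\end{gathered}\tag{3}$$

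The first line says $r_{ij}=(\nu_i-F_{ij})^+$, with *money floors* $F_{ij}:=\sigma_{ij}p_j+I_{ij}(\boldsymbol r)$. Since $\nu_i\ge\max_jr_{ij}$ and $r_{ij}+I_{ij}(\boldsymbol r)\le c_jp_j$, every solution satisfies

$$w_i/m\le\nu_i\le(c_j+\sigma_{ij})p_j,\qquad p_j\le W/c_j.\tag{4}$$

## III. The CE Below the Threshold

Consider the following *repeated clearing* procedure. Start from any $\boldsymbol x^0\ge0$ that clears the market. Given $\boldsymbol x^t$, let $(\boldsymbol p^{t+1},\boldsymbol x^{t+1})$ be a CE of the market with noise $\boldsymbol\sigma+\boldsymbol I(\boldsymbol x^t)$ and no cross-talk.

**Theorem 1:** Suppose that $\theta:=(m+1)\varepsilon<1$.

1) The market has a unique CE $(\boldsymbol p^*,\boldsymbol x^*)$.
2) Repeated clearing satisfies $\|\boldsymbol x^t-\boldsymbol x^*\|_{\boldsymbol p^*}\le2W\theta^t$.
3) The CE can be computed exactly in time polynomial in $L$ and $1/(1-\theta)$. In particular, the time is polynomial in $L$ if $\varepsilon\le1/(m+2)$.

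The hypothesis places no restriction on the noise, the budgets, the masks or the number of users.

Intuitively, $m$ enters because prices pass a disturbance along. A user who is pushed off one channel displaces a second user from another channel, who displaces a third, and so on. The chain may visit every channel, and each displacement creates new cross-talk.

## IV. Tâtonnement Without Gross Substitutability

Let $\boldsymbol x(\boldsymbol p)$ be the allocation at which all users are optimal for the prices $\boldsymbol p$. As in [1], the excess revenue is $y_j(\boldsymbol p):=p_j(\sum_ix_{ij}(\boldsymbol p)-c_j)$. We use the process

$$\frac{dp_j}{dt}=p_j\big(y_j(\boldsymbol p)-\bar y(\boldsymbol p)\big),\qquad\bar y:=\frac1W\sum_lc_lp_ly_l.\tag{5}$$

Each log price follows its own excess revenue, and the common term $\bar y$ rescales the prices to keep them in $\mathcal P$.

**Theorem 2:** Suppose that $\theta=(m+1)\varepsilon<1$. Then $\boldsymbol x(\boldsymbol p)$ exists and is unique for every $\boldsymbol p>0$, and (5) converges to $\boldsymbol p^*$ from every point of $\mathcal P$. With $u_j:=\log(p_j/p_j^*)$ and $V:=\sum_{j<l}|u_j-u_l|$, we have, for almost all $t$,

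$$\frac{dV}{dt}\le-\frac{1-\theta}{1+\varepsilon}\,\|\boldsymbol x(\boldsymbol p)-\boldsymbol x^*\|_{\boldsymbol p}.\tag{6}$$

The function $V$ weights each $u_j$ by its rank. Weighted sums of sorted values are an established tool for consensus dynamics; see Hendrickx and Tsitsiklis [8]. Here we assign ranks to the users' water levels as well as to the prices, which lets us control income effects and cross-talk together (Lemma 5).

## V. The CE Above the Threshold

For integers $d\ge1$ and $m\ge d+2$, define

$$\varepsilon_d(m):=\min_{q}\ \frac{d(q+1)}{q\,(m-(d+1)q)},\tag{7}$$

where $q$ ranges over the integers with $1\le q<m/(d+1)$. For fixed $d$, taking $q=\lfloor\sqrt m\rfloor$ shows that $\varepsilon_d(m)=d/m+O(m^{-3/2})$. Also, $\varepsilon_1(m)<1$ for $m\ge5$, and $\varepsilon_2(m)<1$ for $m\ge8$.

A *linear circuit* uses rational constants, addition, maximum, and multiplication by rational constants.

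**Theorem 3:** Fix $d$, $m$ and $\bar\varepsilon$ with $\varepsilon_d(m)<\bar\varepsilon<1$. Given a linear circuit for a map $f:[-1,1]^d\to[-1,1]^d$ and a rational $\delta>0$, one can construct in polynomial time a reciprocal market with $m$ channels, level at most $\bar\varepsilon$, and $d$ marked user-channel pairs, with the following properties. Write $z_b:=r_{ij}-w_i/2$ for the $b$th marked pair $(i,j)$.

1) Every CE satisfies $\|f(\langle\boldsymbol z\rangle)-\langle\boldsymbol z\rangle\|_\infty\le\delta$.
2) Let $d=1$ and $-1\le z^-<z^+\le1$. If $f(z^-)>z^-+\delta$ and $f(z^+)<z^+-\delta$, then some CE has $z_1\in[z^-,z^+]$.

The construction builds $d$ displacement chains, each of length about $m/d$, and tunes each so that its cross-talk just sustains it. A very weak signal then decides where the chain comes to rest, and a group of users with small budgets computes that signal. Rapidly decreasing budgets make their symmetric couplings act almost in one direction. This device is borrowed from hardness proofs for quadratic programming [9].

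**Corollary 4:** Fix $m\ge5$ and $\bar\varepsilon<1$, and consider reciprocal markets with $m$ channels and level at most $\bar\varepsilon$.

1) If $\bar\varepsilon>\varepsilon_1(m)$, some of these markets have more than one CE. Moreover, it is NP-complete to decide whether there is a CE in which a given user spends at least half her budget on a given channel.
2) If $\bar\varepsilon>\varepsilon_2(m)$, computing an exact CE is PPAD-complete.

Let $\varepsilon^*(m)$ be the supremum of the bounds on the level that guarantee a unique CE in all $m$-channel markets. For $m\ge5$, Theorem 1 and Corollary 4 give

$$\frac1{m+1}\le\varepsilon^*(m)\le\varepsilon_1(m)=\frac1m+O(m^{-3/2}).\tag{8}$$

The same bounds hold within the class of reciprocal markets. They are worst-case bounds: in the hard instances, the ratios between noise levels and between budgets may be exponentially large.

## VI. Numerical Examples

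The table evaluates the bounds, multiplied by $m$. The second column is rounded down and the last two are rounded up.

| $m$ | Unique CE if $m\varepsilon$ is below | Several CEs possible at $m\bar\varepsilon=$ | PPAD-complete at $m\bar\varepsilon=$ |
|---|---|---|---|
| 10 | 0.909 | 2.501 | 5.715 |
| 100 | 0.990 | 1.326 | 2.824 |
| 4096 | 0.999 | 1.046 | 2.112 |

Next we show that WGS can fail at every level $\varepsilon>0$, so Theorem 2 does not follow from it. Take three channels and two users with unit budgets. Let $a^1_{12}=a^1_{21}=\varepsilon$ be the only cross-talk. Set $\sigma_{11}=\sigma_{13}=3/\varepsilon$ and $\sigma_{21}=\sigma_{22}=1$, and make the other two noise levels prohibitively large. Near $\boldsymbol p=(1,1,1)$,

$$2r_{11}=1+\tfrac3\varepsilon(p_3-p_1)-\varepsilon r_{21},\qquad2r_{21}=1+p_2-p_1-\varepsilon r_{11}.$$

Since $r_{22}=1-r_{21}$, we get $\partial y_2/\partial p_1=-1/(4-\varepsilon^2)<0$.

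## VII. Conclusions

With arbitrary noise, the cross-talk level that guarantees a unique CE is asymptotically the reciprocal of the number of channels. Below $1/(m+1)$, both repeated clearing and the process (5) find the CE without equal-noise or low-rank assumptions. We have not determined the complexity of finding one CE at levels between about $1/m$ and $2/m$. Theorem 2 also concerns only the rule (5), and we do not know whether it extends to all sign-preserving rules.

## Appendix

In this appendix, the constants hidden by $O(\cdot)$ do not depend on the small parameter shown, and they have polynomial-time computable bounds with polynomially many bits. Lemmas 5–8 are proved at the end.

*Proof of Theorem 1:* 1) Let $(\boldsymbol p,\boldsymbol x)$ and $(\boldsymbol p',\boldsymbol x')$ be CEs. Apply Lemma 5 with $\boldsymbol\Delta=\boldsymbol x'-\boldsymbol x$ and $\boldsymbol E=0$. The functional $H$ vanishes on differences of clearing allocations. Hence $\|\boldsymbol x'-\boldsymbol x\|_{\boldsymbol p'}\le\theta\|\boldsymbol x'-\boldsymbol x\|_{\boldsymbol p'}$, and $\boldsymbol x'=\boldsymbol x$.

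By (2), $p'_j/p_j=\nu'_i/\nu_i$ whenever $x_{ij}>0$. The budget equation then gives $\nu_i'=\nu_i$. Every channel is used, so $\boldsymbol p'=\boldsymbol p$.

2) Apply Lemma 5 with $(\boldsymbol p^{t+1},\boldsymbol x^{t+1})$ as the unprimed pair, the CE as the primed pair, and $\boldsymbol\Delta=\boldsymbol x^*-\boldsymbol x^t$. This gives $\|\boldsymbol x^{t+1}-\boldsymbol x^*\|_{\boldsymbol p^*}\le\theta\|\boldsymbol x^t-\boldsymbol x^*\|_{\boldsymbol p^*}$. The initial distance is at most $2W$.

3) Start from $x^0_{ij}=c_j/n$. In each step, round the noise levels up to multiples of a small $\xi>0$ and solve the market by Lemma 6. By Lemma 5, rounding adds $O(\xi)$ to the recursion in part 2. By (4), the numbers $1/p_j^*$ are $O(1)$. So for $T=\lceil\log(1/\xi)/(1-\theta)\rceil$, both $\boldsymbol x^T$ and $\boldsymbol x^{T+1}$ are entrywise within $O(\xi)$ of $\boldsymbol x^*$.

The floors used in the last step therefore differ from $\boldsymbol\sigma+\boldsymbol I(\boldsymbol x^{T+1})$ by $O(\xi)$. Thus the last iterate solves (3) up to errors $O(\xi)$ in the slacks. Take $\log(1/\xi)$ to be a large enough polynomial in $L$ and apply Lemma 7. ∎

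*Proof of Theorem 2:* Fix $\boldsymbol p$, and map $\boldsymbol r$ to the users' optimal spending against the money floors $\sigma_{ij}p_j+I_{ij}(\boldsymbol r)$. By Lemma 8 and (1), this map is an $\ell_1$ contraction with factor $2\varepsilon<1$. Its unique fixed point is Lipschitz in $\boldsymbol p$. Hence (5) has unique local solutions. They stay in $\mathcal P$, because $\frac d{dt}\boldsymbol c^\top\boldsymbol p=\bar y\,(W-\boldsymbol c^\top\boldsymbol p)$.

Let $h_j:=\sum_l\operatorname{sgn}(u_j-u_l)$, so that $\sum_jh_j=0$. Along a solution, $V$ is locally Lipschitz, and almost everywhere

$$\frac{dV}{dt}=\sum_jh_j(y_j-\bar y)=\sum_jh_jy_j.$$

Apply Lemma 5 with the CE as the unprimed pair, $(\boldsymbol p,\boldsymbol x(\boldsymbol p))$ as the primed pair, and $\boldsymbol\Delta=\boldsymbol x(\boldsymbol p)-\boldsymbol x^*$. Since $H(\boldsymbol\Delta)=\sum_jh_jy_j$, we obtain (6).

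On $\mathcal P$ we have $\min_ju_j\le0\le\max_ju_j$, and so $\|\boldsymbol u\|_\infty\le V$. The solution therefore stays in a compact subset of $\mathcal P$ and exists for all time. The right side of (6) is continuous, and by Theorem 1 it vanishes only at $\boldsymbol p^*$. If $V$ had a positive limit, its derivative would stay below a negative constant, which is impossible. Thus $V\to0$. ∎

*Proof of Theorem 3:* Let $q$ attain the minimum in (7), and put

$$K+1:=\left\lceil\frac{m-(d+1)q}d\right\rceil,\qquad\alpha:=\frac1{K+1},\qquad a:=\frac{q+1}q\,\alpha.$$

Then $a\le\varepsilon_d(m)<\bar\varepsilon$ and $K\ge1$.

*Step 1: the circuit.* We rewrite the circuit so that its first $d$ gates hold the input $\boldsymbol v$, its last $d$ gates output $(f_b(\boldsymbol v)-v_b)/2$, and every gate other than an input has the form

$$v_g=\Big\langle\beta_g-\sum_{g'<g}\beta_{gg'}v_{g'}\Big\rangle,\qquad\beta_{gg'}\ge0.\tag{9}$$

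To do so, scale all intermediate values into $[-\frac12,\frac12]$ by a factor with polynomially many bits. In that range $\max\{v,v'\}=v+1+\langle v'-v-1\rangle$. Weights of the other sign are obtained by inserting gates $\langle-v\rangle$.

Choose $C\ge1+\sum\beta_{gg'}$, with polynomially many bits, so that errors of size at most $\xi$ at all gates change the outputs by at most $C\xi$.

*Step 2: channels and users.* All masks equal 1. Arrange the channels in a tree with root $0$. For each $b=1,\dots,d$ there is a path $0=(b,0),(b,1),\dots,(b,K)$, and a set $\mathcal L_b$ of $q$ leaves attached to $(b,K)$. A further set $\mathcal L_0$ of $q$ leaves is attached to the root. This uses $1+dK+(d+1)q\le m$ channels. Any remaining channels become additional leaves at the root.

Each user $i$ has a set $S_i$ of permitted channels and a *nominal* spending vector. There are three kinds of users.

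- A *wire* is placed on each tree edge. She is permitted its two ends, has budget $2B$, and nominally spends $B$ on each. For the wire from $(b,e-1)$ to $(b,e)$, write her spending on $(b,e)$ as $B+z_{b,e}$. The $b$th marked pair is the first wire of path $b$ with the channel $(b,1)$, so $z_b=z_{b,1}$.
- An *anchor* is placed on each channel and is permitted only that channel. Her budget brings the total nominal spending on the channel to a common value $R$.
- A *follower* is permitted a *home* channel and a *pool* of other channels. She has a budget $2\omega$. Nominally she spends $\omega$ at home and divides the rest equally over the pool. We write her actual home spending as $\omega(1+v)$.

The followers are listed next. Every coupling is reciprocal, and all unspecified coefficients are zero.

The wire $(b,e)$ has two followers called *relays*, each with $\omega=\alpha$. The inner relay has home $(b,e)$ and pool $\mathcal L_0$. The outer relay has home $(b,e-1)$ and pool $\mathcal L_b$. Each relay is coupled to the wire on her own home channel with coefficient $a$.

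Each gate $g$ is a follower with home $0$ and $\omega_g=\rho^g$, for a small $\rho>0$. The pool of the $b$th output gate is $\{(b,K)\}$. The pool of every other gate is one leaf of $\mathcal L_0$. On channel $0$, gates $g'<g$ are coupled with coefficient $2\beta_{gg'}\rho^{g-g'}$, and input gate $b$ is coupled to wire $(b,1)$ with coefficient $2\omega_b$.

Let $\Omega$ be the total budget of the followers, and set $B:=2\Omega$.

Finally we couple the followers to the anchors. Consider a follower restricted to her permitted channels, with pool size $q'$. If her money floors are $F$ at home and $F'$ throughout the pool, her home spending is $(2\omega+q'(F'-F))/(q'+1)$, truncated to $[0,2\omega]$. The anchors can add any nonnegative constant to $F$ or to $F'$, by using that constant divided by the anchor's budget as the coefficient. So for any desired rational $\beta$ we can arrange that

$$v=\Big\langle\beta-\frac{q'}{(q'+1)\omega}\,J\Big\rangle\tag{10}$$

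whenever her noise terms $\sigma_{ij}p_j$ agree on $S_i$. Here $J$ is the deviation of her home interference from its nominal value. We take $\beta=0$ for relays and inputs, and $\beta=\beta_g$ for the other gates.

Apart from the anchors, the level is at most $a+2C\rho$. Choose $\rho<1$ so that $a+2C\rho$ is below a fixed constant less than $\bar\varepsilon$, and so that $4C^2\rho^2\le\delta$. The constants supplied by the anchors do not depend on $R$. Hence a large $R$ makes the anchors' budgets positive and the level at most $\bar\varepsilon$. Note that $W=mR$.

*Step 3: noise.* Let $\eta\in(0,1)$ be a last small parameter. On permitted channels, wires have noise $1/\eta$ and all other users have noise $\eta$. On the remaining channels every user has noise $\Sigma:=m(1+1/\eta)^2W/B$.

By the *confined system* we mean (3) with $r_{ij}=0$, and no condition on $s_{ij}$, for $j\notin S_i$. In both systems (4) holds for $j\in S_i$. It gives $\nu_i\le(1+1/\eta)W$ for all users. Applied to a wire at channel $j$, it gives $p_j\ge2B/(m(1+1/\eta))$. Thus $\Sigma p_j>\nu_i$, so the two systems have the same solutions.

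*Step 4: prices are nearly equal.* Take a solution and write $p_j=R+\eta\pi_j$, so that $\sum_j\pi_j=0$. A wire's money floor on a permitted channel $j$ is $R/\eta+\pi_j$ plus interference in $[0,\Omega]$.

Suppose that the sorted values $\pi_j$ have a gap larger than $2B+\Omega$, and let $U$ be the set of channels above the gap. A wire with exactly one end in $U$ spends nothing there, and at least one such wire exists. The total spending on $U$ is then at most $|U|R-B+\Omega<|U|R$. But this spending equals $\sum_{j\in U}p_j>|U|R$, a contradiction.

Hence $|\pi_j|\le m(2B+\Omega)$, and $p_j=R+O(\eta)$. By Lemma 8, every follower obeys (10) up to an error $O(\eta)$.

*Step 5: the equilibrium equations.* For the inner and outer relays of wire $(b,e)$ we have $J=az_{b,e}$ and $J=-az_{b,e}$. Up to $O(\eta)$, their values $v$ are therefore $-\langle z_{b,e}\rangle$ and $\langle z_{b,e}\rangle$.

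Cut the tree at the edge $(b,e)$. The spending on the side away from the root is within $O(\eta)$ of its nominal value. The only users permitted on both sides are the wire $(b,e)$, the inner relays of the wires $(b,e')$ with $e'\ge e$, the outer relays of those with $e'\le e$, and the $b$th output gate, which we call $o$. Adding their contributions gives

$$z_{b,e}-\alpha\langle z_{b,e}\rangle=\alpha\sum_{e'=1}^K\langle z_{b,e'}\rangle+\omega_ov_o+O(\eta).$$

Apart from the error term, the right side does not depend on $e$. The left side is increasing in $z_{b,e}$ with slope at least $1/2$. So $z_{b,e}=z_b+O(\eta)$ for all $e$. Since $(K+1)\alpha=1$,

$$z_b-\langle z_b\rangle=\omega_ov_o+O(\eta).\tag{11}$$

Now consider (10) for gate $g$. An earlier gate $g'$ contributes $-\beta_{gg'}v_{g'}$ to the argument. A later gate $g'$ contributes $-\beta_{g'g}\rho^{2(g'-g)}v_{g'}$. At input gate $b$, the wire contributes $z_b$. The gates therefore evaluate (9) on the input $\langle\boldsymbol z\rangle$, with an error of at most $C\rho^2+O(\eta)$ at each gate. Substituting in (11) yields

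$$z_b-\langle z_b\rangle=\frac{\omega_o}2\Big(f_b(\langle\boldsymbol z\rangle)-\langle z_b\rangle+\xi_b\Big),\qquad|\xi_b|\le2C^2\rho^2+O(\eta).\tag{12}$$

Choose $\eta$ so that this bound is at most $\delta$. All parameters have polynomially many bits.

*Step 6: the two claims.* If $|z_b|\le1$, then (12) gives $|f_b(\langle\boldsymbol z\rangle)-z_b|\le\delta$. If $z_b>1$, the left side of (12) is positive, so $-\delta<f_b(\langle\boldsymbol z\rangle)-1\le0$. The case $z_b<-1$ is symmetric. This proves part 1.

For part 2, modify the confined system in one place. In the interference heard by the input gate, replace $z_1$ by its truncation $\tilde z$ to $[z^-,z^+]$. With $p_j=\sum_ir_{ij}$, the users' responses form a continuous self-map of the product of their budget simplices. By Brouwer's theorem the modified system has a solution. Steps 4 and 5 apply to it and give

$$z_1-\langle z_1\rangle=\frac{\omega_o}2\big(f(\tilde z)-\tilde z+\xi_1\big),\qquad|\xi_1|\le\delta.$$

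If $z_1>z^+$, the right side is negative, which forces $z_1<-1$, a contradiction. Likewise $z_1<z^-$ is impossible. So $\tilde z=z_1$, and the solution is a CE. ∎

*Proof of Corollary 4:* 1) Apply Theorem 3 to $f(z)=\langle3z\rangle/2$ with $\delta=1/7$. There is a CE with $z_1\in[\frac13,1]$ and another with $z_1\in[-1,-\frac13]$.

The decision problem is in NP, since one can guess which of $r_{ij},s_{ij}$ vanish and solve a linear program. For hardness, take a CNF formula with $\ell$ variables. Let $\tau_0:=z$ and $\tau_k:=1-2|\tau_{k-1}|$. Give the $k$th variable the value $\tau_k$ and its negation the value $-\tau_k$. Let $G(z)$ be the minimum over the clauses of the largest literal value in the clause. With $\kappa:=2^{-\ell-1}$, apply Theorem 3 to

$$f(z):=\max\big\{-1,\ \min\{1-\kappa/2,\ z+G(z)-\kappa/2\}\big\},\qquad\delta:=\kappa/4.$$

If the formula is unsatisfiable, then $G\le0$, so $f(z)\le z-\kappa/2$ on $[0,1]$. Hence no CE has $z_1\ge0$.

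If it is satisfiable, give $\tau_1,\dots,\tau_\ell$ the signs of a satisfying assignment and make $\tau_0$ positive, with $|\tau_\ell|=1/2$ and $|\tau_{k-1}|=(1-\tau_k)/2$. By backward induction, $|\tau_k|$ is at distance at least $2^{k-\ell-1}\ge\kappa$ from both ends of $[0,1]$. Thus $G(\tau_0)\ge\kappa$ and $f(\tau_0)\ge\tau_0+\kappa/2$, while $f(1)\le1-\kappa/2$. So some CE has $z_1\in[\tau_0,1]$.

2) Finding an exact fixed point of a self-map of a cube given by a linear circuit is in PPAD [10], and it is PPAD-hard in dimension two [11, Theorem 14]. The conditions $f(\boldsymbol v)=\boldsymbol v$ and $\boldsymbol v\in[-1,1]^2$, together with the gate equations, form a system of the kind in Lemma 7. Apply Theorem 3 with $d=2$ and with $\delta$ equal to the tolerance of that lemma. Any CE then yields an exact fixed point in polynomial time.

For membership, set $p_j=\sum_ir_{ij}/c_j$. The solutions of (3) are the fixed points of the map $r_{ij}\mapsto(\nu_i-F_{ij})^+$ on $\prod_{ij}[0,w_i]$, where $\nu_i=\min_{S\ne\emptyset}(w_i+\sum_{j\in S}F_{ij})/|S|$. For fixed $m$ this is a linear circuit of polynomial size. ∎

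It remains to prove the four lemmas. The first is the main estimate.

**Lemma 5:** Let $\boldsymbol p,\boldsymbol p'\in\mathcal P$. Suppose that $\boldsymbol x$ water-fills against $\boldsymbol N$ at $\boldsymbol p$ and clears the market, and that $\boldsymbol x'$ water-fills against $\boldsymbol N'$ at $\boldsymbol p'$. Define

$$u_j:=\log\frac{p'_j}{p_j},\qquad h_j:=\sum_l\operatorname{sgn}(u_j-u_l),\qquad H(\boldsymbol\Delta):=\sum_{ij}h_jp'_j\Delta_{ij}.$$

If $\boldsymbol N'-\boldsymbol N=\boldsymbol I(\boldsymbol\Delta)+\boldsymbol E$ for real arrays $\boldsymbol\Delta$ and $\boldsymbol E$, then

$$H(\boldsymbol x'-\boldsymbol x)+\|\boldsymbol x'-\boldsymbol x\|_{\boldsymbol p'}\le(m+1)\varepsilon\|\boldsymbol\Delta\|_{\boldsymbol p'}-\varepsilon H(\boldsymbol\Delta)+(2m+1)\|\boldsymbol E\|_{\boldsymbol p'}.$$

*Proof:* Let $h(\tau):=\sum_l\operatorname{sgn}(\tau-u_l)$. This function is nondecreasing, $|h|\le m$, and

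$$|h(\tau)-h_j|\ge1\quad\text{whenever }\tau\ne u_j.\tag{13}$$

Put $\lambda_i:=\log(\nu'_i/\nu_i)$, $\gamma_i:=h(\lambda_i)-h(0)$ and $g_j:=h_j-h(0)$. Let $\hat x_{ij}:=(\nu'_i/p'_j-N_{ij})^+$, and define

$$\begin{aligned}\phi_{ij}&:=p'_j(x'_{ij}-x_{ij}),&\psi_{ij}&:=p'_j(\hat x_{ij}-x_{ij}),\\ \zeta_{ij}&:=p'_j(N'_{ij}-N_{ij}),&D_{ij}&:=(p'_j-p_j)x_{ij}.\end{aligned}$$

Since $(\cdot)^+$ is nondecreasing and 1-Lipschitz, $\phi_{ij}=\psi_{ij}-\kappa_{ij}\zeta_{ij}$ for some $\kappa_{ij}\in[0,1]$.

The budget equations give $\sum_j\phi_{ij}=-\sum_jD_{ij}$. Market clearing gives $\sum_{ij}D_{ij}=\boldsymbol c^\top(\boldsymbol p'-\boldsymbol p)=0$. Hence $\sum_{ij}\phi_{ij}=0$, and

$$H(\boldsymbol x'-\boldsymbol x)=\sum_{ij}g_j\phi_{ij}=\sum_{ij}\big((g_j-\gamma_i)\phi_{ij}-\gamma_iD_{ij}\big).\tag{14}$$

We claim that for every pair $(i,j)$,

$$(g_j-\gamma_i)\psi_{ij}-\gamma_iD_{ij}\le-|\psi_{ij}|.\tag{15}$$

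Write $\hat x_{ij}=(\mu\nu_i/p_j-N_{ij})^+$ with $\mu:=e^{\lambda_i-u_j}$. If $\psi_{ij}\ne0$, then $\lambda_i\ne u_j$ and $\psi_{ij}$ has the sign of $\lambda_i-u_j$. By (13),

$$(g_j-\gamma_i)\psi_{ij}=-|g_j-\gamma_i|\,|\psi_{ij}|\le-|\psi_{ij}|.$$

This proves (15) when $\gamma_iD_{ij}\ge0$.

Otherwise $\lambda_i$ and $u_j$ have strictly opposite signs. If $\lambda_i<0<u_j$, then $\mu<1$, so $\hat x_{ij}\le\mu x_{ij}$. Thus $p'_j\hat x_{ij}\le p_jx_{ij}$, which says $\psi_{ij}\le-D_{ij}\le0$. If $u_j<0<\lambda_i$, all these inequalities reverse. In both cases $|\psi_{ij}|\ge|D_{ij}|$ and $|g_j-\gamma_i|=|g_j|+|\gamma_i|$. The left side of (15) is therefore at most $-|g_j||\psi_{ij}|$. By (13) with $\tau=0$ we have $|g_j|\ge1$, and the claim follows.

Let $\Phi_j(\zeta):=(m+1)|\zeta|-h_j\zeta$. This function is nonnegative, subadditive and positively homogeneous. From (14), (15) and $|\phi_{ij}|\le|\psi_{ij}|+\kappa_{ij}|\zeta_{ij}|$ we get

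$$H(\boldsymbol x'-\boldsymbol x)+\sum_{ij}|\phi_{ij}|\le\sum_{ij}\kappa_{ij}\Big(|\zeta_{ij}|+(h(\lambda_i)-h_j)\zeta_{ij}\Big)\le\sum_{ij}\Phi_j(\zeta_{ij}).$$

Finally, $\zeta_{ij}=\sum_{k\ne i}a^j_{ik}p'_j\Delta_{kj}+p'_jE_{ij}$. By (1), the last sum is at most

$$\varepsilon\sum_{kj}\Phi_j(p'_j\Delta_{kj})+(2m+1)\|\boldsymbol E\|_{\boldsymbol p'},$$

which is the stated bound. ∎

**Lemma 6:** Without cross-talk, an exact CE can be computed in polynomial time.

*Proof:* We follow the convex programming approach of [5] and include the details needed for an exact solution. A CE satisfies

$$\frac{\nu_i}{p_j}\le x_{ij}+\sigma_{ij},\qquad\frac{w_i}{\nu_i}\le\sum_j\frac{x_{ij}}{x_{ij}+\sigma_{ij}},\qquad\sum_ix_{ij}\le c_j,\qquad\boldsymbol c^\top\boldsymbol p\le W.$$

These constraints are convex in $(\boldsymbol x,\log\boldsymbol\nu,\log\boldsymbol p)$ for $\boldsymbol x\ge0$. By (4) and $0\le x_{ij}\le c_j$, the CE lies in an explicit box. The ellipsoid method [12] finds a point of this box with violations at most $\xi$, in time polynomial in $L$ and $\log(1/\xi)$.

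At this point $s_{ij}=p_j(x_{ij}+\sigma_{ij})-\nu_i\ge-O(\xi)$, and

$$\sum_jp_jx_{ij}=\sum_j\frac{x_{ij}(\nu_i+s_{ij})}{x_{ij}+\sigma_{ij}}\ge w_i+\sum_j\frac{x_{ij}s_{ij}}{x_{ij}+\sigma_{ij}}-O(\xi).$$

On the other hand, $\sum_{ij}p_jx_{ij}\le\boldsymbol c^\top\boldsymbol p+O(\xi)\le W+O(\xi)$. Comparing the two shows that the budget and clearing equations hold within $O(\xi)$ and that $|x_{ij}s_{ij}|=O(\xi)$. Hence $\min\{r_{ij},s_{ij}\}\le O(\sqrt\xi)$. Take $\log(1/\xi)$ to be a large enough polynomial in $L$, and apply Lemma 7 to a rational approximation of this point. ∎

The last two lemmas are standard.

**Lemma 7:** Consider a rational system of linear equations and weak inequalities, of length $L$, in which each of some specified pairs of inequalities must contain a tight one. There is a tolerance $2^{-\mathrm{poly}(L)}$ such that any rational point meeting all requirements within this tolerance yields an exact solution in polynomial time.

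*Proof:* In each pair, turn the inequality with the smaller slack at the given point into an equation. Minimize the largest violation of the resulting linear system. This linear program has length polynomial in $L$, so its value is either zero or at least $2^{-\mathrm{poly}(L)}$. For a small enough tolerance, the given point excludes the second case. ∎

**Lemma 8:** If $r_j=(\nu-F_j)^+$ and $r'_j=(\nu'-F'_j)^+$ have equal sums over $j$, then $\|\boldsymbol r-\boldsymbol r'\|_1\le2\|\boldsymbol F-\boldsymbol F'\|_1$.

*Proof:* We may assume $\nu\le\nu'$. Then $(r_j-r'_j)^+\le|F_j-F'_j|$. Since the sums are equal, $\|\boldsymbol r-\boldsymbol r'\|_1=2\sum_j(r_j-r'_j)^+$. ∎
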